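\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{example}{Example}
\newtheorem*{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Random associative memory and well-chosen dead neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ``Associative memory and dead neurons,'' Vladimir Fanaskov and Ivan Oseledets showed that $k$ dead neurons out of $N$ shrink the norm of a weight matrix from the Gaussian orthogonal ensemble by the factor $\sqrt{1-k/N}$. Their argument takes the dead set to be independent of the weights. We ask how much more is gained by the best choice of the dead set, that is, by deleting the best $k$ rows and the same columns. Let the limiting spectrum be $[-2,2]$ and let $N^{1/3+\delta}\le k\le N^{4/5-\delta}$ with fixed $\delta>0$. We prove that, with high probability, the smallest attainable top eigenvalue is
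\[
2\sqrt{1-\frac kN}-(1+o(1))\left(\frac{105\pi}{4}\,\frac{k^2\log(N/k)}{N^3}\right)^{2/7}.
\]
For the spectral norm, the denominator $4$ becomes $8$. The lower bound holds for all dead sets at once. It is matched, constant included, by an explicit rule that uses one eigendecomposition. The exponents $1/3$ and $4/5$ cannot be improved. As a consequence, we find to second order the least number of dead neurons in a stable state of a slightly supercritical ReLU memory with a freely chosen bias.
\end{abstract}

\section{Introduction}
An associative memory stores patterns as stable steady states of a dynamical system \cite{hopfield,krotov}. Some neurons are usually dead at such a state, meaning that their output does not respond to their input. Fanaskov and Oseledets \cite{FO} proved that stability is decided by the weights restricted to the live neurons. For ReLU networks this is the principle behind the permitted sets of \cite{HSS}.

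Restriction can only narrow the spectrum, so dead neurons help stability. Proposition~3 of \cite{FO} measures the effect for the Gaussian orthogonal ensemble (GOE) and obtains the factor $\sqrt{1-k/N}$. However, the dead set of a steady state depends on the weights, and a trained bias can produce any dead set at all. To know how far the factor can be improved, one has to minimize the top eigenvalue over all principal submatrices of size $N-k$.

For adjacency matrices this minimization is NP-hard \cite{VM}. Common heuristics rank vertices by the leading eigenvector \cite{ROH} or by counts of closed walks \cite{Saha}. For any symmetric matrix, interlacing polynomials give a submatrix whose top eigenvalue is at most the largest root of the $k$-th derivative of the characteristic polynomial \cite{Rav}. That derivative is an average over all dead sets, and for the GOE its expectation is a Hermite polynomial that reproduces the factor $\sqrt{1-k/N}$. The results on Gaussian principal minors in \cite{CJL,FTWY,DJPY} address the opposite extreme, where the spectrum is pushed outwards.

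A lower bound follows from the tail estimate of Ledoux and Rider \cite{LR} and a count of dead sets. It limits the improvement to order $(k\log N)^{1/3}N^{-2/3}$. We are not aware of an earlier bound of smaller order. Our main finding is that for $N^{1/3+\delta}\le k\le N^{4/5-\delta}$ this count is off by a power of $N$. The true improvement has order $k^{4/7}N^{-6/7}\log^{2/7}N$, and we find its constant.

All results are for GOE weights and hold with high probability. They are arranged as follows:
\begin{enumerate}
\item Section~\ref{sec:dead} states the problem and treats $k\le N^{1/3-\delta}$, where the leading eigenvector gives an asymptotically optimal choice (Proposition~\ref{prop:few}).
\item Section~\ref{sec:main} contains the main result, for $N^{1/3+\delta}\le k\le N^{4/5-\delta}$:
\begin{enumerate}
\item an explicit rule for choosing dead neurons (Proposition~\ref{prop:rule});
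\item a matching lower bound for all dead sets (Proposition~\ref{prop:lower});
\item the least number of dead neurons in a stable ReLU memory (Proposition~\ref{prop:summary}).
\end{enumerate}
\item Section~\ref{sec:many} shows that the law fails for $N^{4/5+\delta}\le k\le N/2$, and that an improvement of $N^{-2/5-\delta}$ is still available there in polynomial time (Proposition~\ref{prop:many}).
\end{enumerate}

\section{Dead neurons and principal submatrices}\label{sec:dead}
Throughout, $W$ is a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $2/N$ on the diagonal and $1/N$ off it. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_N$. For $D\subset\{1,\dots,N\}$ with $|D|=k$, the matrix $W^D$ is obtained by deleting the rows and columns in $D$. We put
\[
t=k/N,\qquad \theta=\sqrt{\log(1/t)}.
\]
``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$. The number $\delta>0$ is fixed and may be taken as small as we like.

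\begin{example}[ReLU memory]\label{ex:relu}
Consider the model of \cite{FO} with weights $\kappa W$, $\kappa>0$:
\begin{equation}\label{eq:memory}
\dot y=\kappa W\operatorname{ReLU}(y)-y+b .
\end{equation}
Let $y$ be a steady state without zero coordinates and let $D=\{i:y_i<0\}$. The Jacobian is block triangular with diagonal blocks $-I$ and $\kappa W^D-I$. We call $y$ a stable memory if all eigenvalues of the Jacobian are negative, that is, if $\lmax(W^D)<1/\kappa$. Every $D$ occurs at some steady state: choose $y$ with the required signs and set $b=y-\kappa W\operatorname{ReLU}(y)$.
\end{example}

Stability involves one edge of the spectrum, while the norm used in \cite{FO} involves two. We treat both cases and write $\nu\in\{1,2\}$ for the number of edges.

\begin{definition}[gain]
The gains of a dead set $D$ of size $k$ are
\[
\Gamma_1(D)=2\sqrt{1-t}-\lmax(W^D),\qquad \Gamma_2(D)=2\sqrt{1-t}-\|W^D\|.
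\]
\end{definition}

\begin{example}[blind choice]
If $D$ is independent of $W$, then $W^D/\sqrt{1-t}$ is a GOE matrix of size $N-k$. This is the situation of \cite[Proposition 3]{FO}. For small $t$ the edge moves inwards by about $t$, and both gains are fluctuations of order $N^{-2/3}$.
\end{example}

When very few neurons die, only the top eigenvalue matters, and the eigenvector ranking of \cite{ROH} is the right one.

\begin{proposition}\label{prop:few}
If $1\le k\le N^{1/3-\delta}$, then w.h.p.
\[
\min_{|D|=k}\lmax(W^D)=\lambda_1-(2+o(1))\,t\log(1/t).
\]
This value is attained by deleting the $k$ coordinates at which the leading eigenvector is largest in absolute value.

Proof: Appendix~\ref{app:few}.
\end{proposition}

Here a good choice multiplies the shift $t$ by a logarithm, but the shift stays below the fluctuations of $\lambda_1$. For larger $k$, many eigenvalues have to be moved together.

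\section{The best choice of dead neurons}\label{sec:main}
In this section we assume
\begin{equation}\label{eq:range}
N^{1/3+\delta}\le k\le N^{4/5-\delta}
\end{equation}
and write
\begin{equation}\label{eq:eps}
\eps=\eps_\nu(t)=\left(\frac{105\pi}{4\nu}\,\frac{t^2\log(1/t)}{N}\right)^{2/7},\qquad z=2-\eps .
\end{equation}
Scalar functions such as $x_+=\max(x,0)$ act on symmetric matrices through their eigenvalues.

\subsection{Selection rule}
The following heuristic, which the proofs do not use, explains \eqref{eq:eps} for $\nu=1$. Let $u_i$ collect the $i$-th coordinates of the eigenvectors near the edge. On their span, deleting $D$ acts roughly as subtracting $\sum_{i\in D}u_iu_i^\top$. For a blind choice this sum is close to $tI$. If we take the $k$ largest values of $u_i^\top Xu_i$, where $\|X\|_F=1$, it is close to $tI+2t\theta X$. So we can subtract an additional matrix of Frobenius norm $2t\theta$. The best use of this budget is to remove the part of the spectrum above a level $z$. The equation $\|(W-zI)_+\|_F=2t\theta$ then gives \eqref{eq:eps}.

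\begin{definition}[edge rule]
The set $D_\nu$ consists of the $k$ neurons with the largest diagonal entries of $(W-zI)_+$ if $\nu=1$, and of $(|W|-zI)_+$ if $\nu=2$.
\end{definition}

The scores are computed once, from the original matrix.

\begin{proposition}\label{prop:rule}
Under \eqref{eq:range}, w.h.p.\ $\Gamma_\nu(D_\nu)\ge(1-o(1))\,\eps_\nu(t)$ for $\nu=1,2$.

Proof: Appendix~\ref{app:rule}.
\end{proposition}

\subsection{Lower bound}
One might hope to do better by recomputing eigenvectors after each deletion, or by exhaustive search. Neither changes the leading term of the gain.

\begin{proposition}\label{prop:lower}
Under \eqref{eq:range}, for $\nu=1,2$ and any fixed $\beta>0$, w.h.p.\ every set $D$ of size $k$ satisfies $\Gamma_\nu(D)\le(1+\beta)\,\eps_\nu(t)$.

Proof: Appendix~\ref{app:lower}.
\end{proposition}

The difficulty is that the common shift $t$ is much larger than the gain $\eps$, and it has to be tracked to accuracy $o(\eps)$ for all $\binom Nk$ sets. We delete neurons one at a time and measure the excess of the spectrum over a level that moves with the edge. The moving level is borrowed from the barrier method of \cite{BSS}. Each deletion changes the excess by at most a nearly centered quadratic form in Gaussian variables. The errors are controlled by a coarse resolvent estimate, which is accurate enough throughout \eqref{eq:range}.

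The next proposition combines the two bounds and applies them to the memory.

\begin{proposition}\label{prop:summary}
The following statements hold.
\begin{enumerate}
\item Under \eqref{eq:range}, for $\nu=1,2$, both $\max_{|D|=k}\Gamma_\nu(D)/\eps_\nu(t)$ and $\Gamma_\nu(D_\nu)/\eps_\nu(t)$ tend to $1$ in probability.
\item Let $\kappa=1/(2-h)$ with $N^{-2/3+\delta}\le h\le N^{-1/5-\delta}$. W.h.p.\ the least number of dead neurons in a stable memory of \eqref{eq:memory}, over all biases $b$, is
\[
hN-(1+o(1))\left(\frac{105\pi}{4}\,h^2\log\frac1h\right)^{2/7}N^{5/7}.
\]
\end{enumerate}

Proof: Appendix~\ref{app:rest}.
\end{proposition}

\begin{example}[$k=\lfloor\sqrt N\rfloor$]
The blind shift is about $N^{-1/2}$. Counting dead sets only bounds the gain by $N^{-1/2}\log^{1/3}N$, up to a constant, which is larger than the shift itself. The optimal gain has order $N^{-4/7}\log^{2/7}N$.
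\end{example}

\section{Many dead neurons}\label{sec:many}
The upper limit in \eqref{eq:range} marks a real change of behavior.

\begin{proposition}\label{prop:many}
Let $1\le k\le N/2$ and $\nu\in\{1,2\}$.
\begin{enumerate}
\item W.h.p.\ $\max_{|D|=k}\Gamma_\nu(D)\le C(k\log N)^{1/3}N^{-2/3}$ with an absolute constant $C$. For $k\ge N^{4/5+\delta}$ this is $o(\eps_\nu(t))$.
\item For $k\ge N^{4/5}$, one eigendecomposition yields a set $D$ of size $k$ with $\Gamma_\nu(D)\ge N^{-2/5-\delta}$ w.h.p.
\end{enumerate}

Proof: Appendix~\ref{app:rest}.
\end{proposition}

The first part is the counting bound mentioned in the introduction, a direct consequence of \cite{LR}. At $k=\lceil N^{4/5}\rceil$ the two parts meet, and the optimal gain is $N^{-2/5+o(1)}$.

\section{Conclusions}
For GOE weights in the range \eqref{eq:range}, we determined the leading correction to the stabilization estimate of \cite{FO} under the best choice of dead neurons. The correction is far above the fluctuations of the edge and far below the blind shift, and a simple spectral score achieves it.

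We did not determine the crossover near $k=N^{1/3}$, the constant at $k=N^{4/5}$, or the optimal gain beyond that point. Two further questions seem natural: (i) whether a polynomial-time rule can gain more than $N^{-2/5+o(1)}$ when $k$ is proportional to $N$; (ii) how much of the gain the dynamics \eqref{eq:memory} finds by itself when the bias is fixed in advance.

\begin{thebibliography}{99}
\bibitem{BSS} J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{BMP} P. Bourgade, K. Mody, M. Pain. Optimal local law and central limit theorem for $\beta$-ensembles. \emph{Comm. Math. Phys.} 390, 2022.
\bibitem{CJL} T. Cai, T. Jiang, X. Li. Asymptotic analysis for extreme eigenvalues of principal minors of random matrices. \emph{Ann. Appl. Probab.} 31, 2021.
\bibitem{DS} K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces} I, 2001.
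\bibitem{DJPY} Z. Dong, T. Jiang, T. Pham, J. Yao. Extreme principal minors of Wishart and deformed GOE matrices. arXiv:2608.13154.
\bibitem{EYY} L. Erd\H{o}s, H.-T. Yau, J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. \emph{Adv. Math.} 229, 2012.
\bibitem{FO} V. Fanaskov, I. Oseledets. Associative memory and dead neurons. arXiv:2410.13866.
\bibitem{FTWY} R. Feng, G. Tian, D. Wei, D. Yao. Principal minors of Gaussian orthogonal ensemble. arXiv:2205.05732.
\bibitem{Gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. \emph{Lecture Notes in Math.} 1317, 1988.
\bibitem{HSS} R. Hahnloser, H. S. Seung, J.-J. Slotine. Permitted and forbidden sets in symmetric threshold-linear networks. \emph{Neural Comput.} 15, 2003.
\bibitem{hopfield} J. Hopfield. Neurons with graded response have collective computational properties like those of two-state neurons. \emph{PNAS} 81, 1984.
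\bibitem{krotov} D. Krotov, J. Hopfield. Large associative memory problem in neurobiology and machine learning. \emph{ICLR}, 2021.
\bibitem{LM} B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 2000.
\bibitem{LR} M. Ledoux, B. Rider. Small deviations for beta ensembles. \emph{Electron. J. Probab.} 15, 2010.
\bibitem{RRV} J. Ram\'irez, B. Rider, B. Vir\'ag. Beta ensembles, stochastic Airy spectrum, and a diffusion. \emph{J. Amer. Math. Soc.} 24, 2011.
\bibitem{Rav} M. Ravichandran. Principal submatrices, restricted invertibility, and a quantitative Gauss--Lucas theorem. \emph{IMRN}, 2020.
\bibitem{ROH} J. Restrepo, E. Ott, B. Hunt. Characterizing the dynamical importance of network nodes and links. \emph{Phys. Rev. Lett.} 97, 2006.
\bibitem{Saha} S. Saha, A. Adiga, B. A. Prakash, A. Vullikanti. Approximation algorithms for reducing the spectral radius to control epidemic spread. \emph{SDM}, 2015.
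\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{VM} P. Van Mieghem et al. Decreasing the spectral radius of a graph by link removals. \emph{Phys. Rev. E} 84, 2011.
\end{thebibliography}

\appendix
\section{Scales and standard estimates}\label{app:tools}
Constants $C$ may change from line to line and depend only on the fixed parameters. We write $a\ll b$ if $a\le N^{-c}b$ for some fixed $c>0$ and all large $N$, so logarithms do not affect this relation. The letter $g$ denotes a standard Gaussian vector, and a Gaussian matrix has independent standard Gaussian entries.

\paragraph{Scales.} Put $\eta=(4k\log N)^{1/3}N^{-2/3}$. Up to logarithmic factors,
\[
\eps N^{2/3}=(tN^{2/3})^{4/7},\quad \frac t\eps=(tN^{2/3})^{3/7},\quad
\frac{t^2}{\eps}=(Nt^5)^{2/7},\quad \frac\eps\eta=(Nt^5)^{1/21},\quad \frac{t\sqrt\eta}{\eps}=(Nt^5)^{5/42}.
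\]
Hence, under \eqref{eq:range} and for any $r\asymp N\eps^{3/2}$,
\begin{equation}\label{eq:scales}
N^{-2/3}\ll\eps\ll t,\qquad t^2\ll\eps\ll\eta,\qquad t\sqrt\eta\ll\eps,\qquad 1\ll r^2\ll k,\qquad \eps\sqrt r\asymp t\theta .
\end{equation}
In particular $2\sqrt{1-t}=2-t-o(\eps)$.

\paragraph{Rigidity.} Let $\rho$ be the semicircle law on $[-2,2]$. By \cite[Theorems 2.1 and 2.2]{EYY}, for every fixed $c>0$, w.h.p.
\begin{equation}\label{eq:rigid}
|\lambda_1-2|+|\lambda_N+2|\le N^{-2/3+c},\qquad \sup_x\big|\#\{a:\lambda_a\le x\}-N\rho((-\infty,x])\big|\le N^c .
\end{equation}
Then $\sum_af(\lambda_a)$ differs from $N\int f\,d\rho$ by at most $N^c$ times the total variation of $f$ on the smallest interval containing $[-2,2]$ and the spectrum. The density of $\rho$ at $2-y$ is $(1+O(y))\sqrt y/\pi$. Also $\int_0^1(1-y)^2\sqrt y\,dy=16/105$ and $\int(2-x)^{-1}d\rho=1$. Under \eqref{eq:range}, with $c$ small and $\alpha>0$ fixed, this gives
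\begin{gather}
\#\{a:\lambda_a>2-\alpha\eps\}\asymp N\eps^{3/2},\qquad
\sum_a(\lambda_a-2+\alpha\eps)_+^2=(1+o(1))\,\frac{\alpha^{7/2}(2t\theta)^2}{\nu},\label{eq:edge}\\
\sum_{\lambda_a\le2-3\eps}\frac1{2-2\eps-\lambda_a}\le N(1+C\sqrt\eps),\qquad
\sum_{\lambda_a\le2-3\eps}\frac1{(2-2\eps-\lambda_a)^2}\le\frac{CN}{\sqrt\eps}.\label{eq:bulk}
\end{gather}
For \eqref{eq:bulk} we used $(y-2\eps)^{-1}\le y^{-1}+6\eps y^{-2}$ for $y\ge3\eps$. The same estimates hold for $-W$. The eigenvector matrix of $W$, with random column signs, is Haar distributed and independent of the eigenvalues.

\paragraph{Quadratic forms.} For weights $x_a\ge0$ and $Z=\sum_ax_a(g_a^2-1)$, Lemma~1 of \cite{LM} and its proof give
\begin{gather}
\Prob(Z\le-2\|x\|_2\sqrt s)\le e^{-s},\qquad \Prob(Z\ge2\|x\|_2\sqrt s+2\|x\|_\infty s)\le e^{-s},\label{eq:LM}\\
\log\E e^{\tau Z}\le\frac{\tau^2\|x\|_2^2}{1-2\tau\|x\|_\infty}\qquad\text{for }0\le2\tau\|x\|_\infty<1.\label{eq:mgf}
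\end{gather}
Let $v=g/|g|$ be uniform on the unit sphere of $\mathbb R^N$ and let $M$ be symmetric. Applying \eqref{eq:LM} to the positive and negative parts of $M-N^{-1}(\tr M)I$ gives
\begin{equation}\label{eq:sphere}
\Prob\big(|Nv^\top Mv-\tr M|>C\|M\|_F\log N\big)\le N^{-3}.
\end{equation}

\paragraph{Random matrices.} We use three more results.
\begin{enumerate}
\item The singular values of an $n\times r$ Gaussian matrix, $r\le n$, are within $2\sqrt r$ of $\sqrt n$ with probability at least $1-2e^{-r/2}$ \cite{DS}.
\item Let $Y$ be a $q\times n$ Gaussian matrix and let $\mathcal T$ be a closed subset of the unit sphere. With probability at least $1-e^{-s^2/2}$ \cite{Gordon},
\[
\min_{y\in\mathcal T}|Yy|\ge\sqrt{q-1}-\E\max_{y\in\mathcal T}g^\top y-s .
\]
For $B\succ0$ and $\mathcal T=\{y:|y|=1,\ y^\top By\le\ell\}$, the expectation is at most $\sqrt{\ell\tr B^{-1}}$ by Cauchy--Schwarz. So if $q\gg1$, then w.h.p.
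\begin{equation}\label{eq:gordon}
y^\top By\ge\frac{(\sqrt{q-1}-\log N)^2}{\tr B^{-1}}\,|y|^2\qquad\text{for all }y\in\ker Y .
\end{equation}
\item Let $M_i$ be independent centered symmetric $r\times r$ matrices with $\|M_i\|\le L$ and $\|\sum\E M_i^2\|\le V$. The matrix Bernstein inequality \cite{Tropp} states that $\Prob(\|\sum M_i\|\ge s)\le2r\exp(-s^2/(2V+2Ls/3))$.
\end{enumerate}

\section{Proof of Proposition~\ref{prop:few}: very few dead neurons}\label{app:few}
Take $c=\delta/10$ in \eqref{eq:rigid}. The gap $N^{2/3}(\lambda_1-\lambda_2)$ converges in law to a positive random variable \cite{RRV}, so w.h.p.\ $\lambda_1-\lambda_2\ge N^{-2/3-c}$. Put $\psi_a=(\lambda_1-\lambda_a)^{-1}$ for $a\ge2$. At most $CN^{3c}$ eigenvalues exceed $2-N^{-2/3+2c}$, and for the others $\psi_a=(1+o(1))/(2-\lambda_a)$. Hence
\[
\sum_{a\ge2}\psi_a=(1+o(1))N,\qquad\sum_{a\ge2}\psi_a^2\le CN^{4/3+5c}.
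\]

Let $v_a$ be the eigenvectors and let $R(y)=\sum_{a\ge2}v_av_a^\top/(\lambda_1-y-\lambda_a)$. By \eqref{eq:sphere} and polarization, w.h.p.\ every entry of $R(0)-N^{-1}(\sum\psi_a)I$ is $O(N^{-1/3+3c})=o(1/k)$. For $0\le y\le3t\theta^2$ we have $y\ll\lambda_1-\lambda_2$, so $R(0)\preceq R(y)\preceq(1+o(1))R(0)$. Therefore $\|R(y)_{DD}-I\|=o(1)$, uniformly over these $y$ and all $D$ of size $k$.

Let $u$ be the restriction of $v_1$ to $D$. Among vectors $w\perp v_1$ such that $v_1+w$ vanishes on $D$, the minimum of $w^\top((\lambda_1-y)I-W)w$ is $u^\top (R(y)_{DD})^{-1}u$. So $\lmax(W^D)\le\lambda_1-y$ if and only if this minimum is at least $y$.

W.h.p.\ the sum of the $k$ largest of $N$ independent $\chi_1^2$ variables is $(2+o(1))k\theta^2$. The upper bound follows from \eqref{eq:LM} and a union bound. For the lower bound, for any fixed $\beta>0$, w.h.p.\ more than $k$ of them exceed $(2-\beta)\theta^2$. Thus $\max_D|u|^2=(2+o(1))t\theta^2$. The criterion above now gives $\lambda_1-\lmax(W^D)=(1+o(1))|u|^2$ uniformly in $D$. \qed

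\section{Proof of Proposition~\ref{prop:rule}: the edge rule}\label{app:rule}
Condition on eigenvalues satisfying \eqref{eq:rigid}. Write $W=U_1\Lambda_1U_1^\top+U_2\Lambda_2U_2^\top$. Here $\Lambda_1$ contains the eigenvalues with $\lambda_a>2-3\eps$ if $\nu=1$, and with $|\lambda_a|>2-3\eps$ if $\nu=2$. Let $r$ be their number and put
\[
F=\|(|\Lambda_1|-zI)_+\|_F,\qquad X=F^{-1}(|\Lambda_1|-zI)_+=\operatorname{diag}(x_1,\dots,x_r).
\]
By \eqref{eq:edge} and \eqref{eq:scales}, $r\asymp N\eps^{3/2}$, $F=(2+o(1))t\theta$ and $\|X\|\le Cr^{-1/2}$. Let $u_i^\top$ be the rows of $U_1$. The set $D=D_\nu$ indexes the $k$ largest values of $u_i^\top Xu_i$.

We first study the selected rows of $U_1$, and then the constraints that $D$ imposes on the rest of the spectrum.

\subsection{The selected rows}
\begin{lemma}\label{lem:local}
Let $Z=\sum_ax_a(g_a^2-1)$ with $x_a\ge0$, $\|x\|_\infty\ll1$ and $|\,\|x\|_2^2-1|\ll1$. Uniformly for $0\le\sigma\le\log N$, the density of $Z$ is
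\[
p(\sigma)=(1+o(1))(4\pi)^{-1/2}e^{-\sigma^2/4}.
\]
\end{lemma}
\begin{proof}
We use Cram\'er's tilting with $\tau=\sigma/2$. Expanding the logarithm gives $\log\E e^{\tau Z}=\tau^2+o(1)$. Under the law tilted by $e^{\tau Z}$, the variable $Z$ is distributed as $\mu+\sum\tilde x_a(g_a^2-1)$, where
\[
\tilde x_a=\frac{x_a}{1-2\tau x_a},\qquad\mu=\sum_a(\tilde x_a-x_a)=\sigma+o(1).
\]
The characteristic function of the centered sum tends to $e^{-\xi^2}$. Its modulus is $\prod(1+4\xi^2\tilde x_a^2)^{-1/4}$. Splitting the indices into four groups, each with $\sum\tilde x_a^2\ge1/8$, bounds this by $(1+\xi^2/2)^{-1}$. By Fourier inversion and dominated convergence, the tilted density at $\sigma$ tends to $(4\pi)^{-1/2}$. Multiplying by $e^{-\tau\sigma}\E e^{\tau Z}$ gives $p(\sigma)$.
\end{proof}

\begin{lemma}\label{lem:rows}
Let $K$ be the $k\times r$ matrix formed by the rows of $U_1$ in $D$. W.h.p.\ $K^\top K\succeq(t-o(\eps))I+FX$.
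\end{lemma}
\begin{proof}
\emph{Gaussian rows.} By the polar decomposition, we may adjoin a matrix $Q\succ0$, independent of $W$ given its eigenvalues, such that $\sqrt NU_1Q$ is Gaussian. Its rows $g_i=\sqrt NQu_i$ are independent, and w.h.p.\ $\|Q-I\|\le2\sqrt{r/N}$.

Put $Z_i=g_i^\top Xg_i-\tr X$ and $\Delta=\sqrt{r/N}\log^2N$. Each $u_i$ consists of $r$ coordinates of a uniform unit vector. Apply \eqref{eq:sphere}, conditionally on $Q$, to $M=QXQ-X$, which has $\|M\|_F\le C\sqrt{r/N}$. W.h.p.\ all differences $Z_i-Nu_i^\top Xu_i$ are within $\Delta$ of one number.

\emph{A threshold.} Let $Z=\sum_ax_a(g_a^2-1)$, which has the law of each $Z_i$. Define $\sigma$ by
\[
N\Prob(Z>\sigma-2\Delta)=k-\sqrt k\log N .
\]
By \eqref{eq:LM}, $\Prob(Z>\log N)$ is smaller than any power of $N$. Integrating Lemma~\ref{lem:local} therefore gives $\Prob(Z>s)=(2+o(1))p(s)/s$ for $s\asymp\theta$. It follows that
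\begin{equation}\label{eq:threshold}
\sigma=(2+o(1))\theta,\qquad p(\sigma)=(1+o(1))t\theta,\qquad
\Prob(Z>\sigma)=t-O\Big(\frac{t\log N}{\sqrt k}+t\theta\Delta\Big)=t-o(\eps).
\end{equation}
The last step uses $r^2\ll k\le N$ and $t/\sqrt r\le C\eps$.

By Chebyshev's inequality, w.h.p.\ at most $k$ indices have $Z_i>\sigma-2\Delta$. If $Z_i>\sigma$, every neuron whose score is at least that of $i$ is among these indices. Hence $D\supset\{i:Z_i>\sigma\}$.

\emph{The mean.} The matrix $\Sigma=\E[gg^\top\mathbf 1_{Z>\sigma}]$ is diagonal by sign symmetry. Weighting by $g_a^2$ turns the law $\chi_1^2$ into $\chi_3^2$, so $\Sigma_{aa}=\Prob(Z+x_a\chi_2^2>\sigma)$ with an independent $\chi_2^2$. The variable $x_a\chi_2^2$ is exponential with mean $2x_a$. Therefore
\[
\Sigma_{aa}-\Prob(Z>\sigma)=\Prob(Z\le\sigma<Z+x_a\chi_2^2)=2x_ap_a(\sigma),
\]
where $p_a$ is the density of $Z+x_a\chi_2^2$. Lemma~\ref{lem:local}, with two extra weights $x_a$ and a shift by $2x_a$, gives $p_a(\sigma)=(1+o(1))p(\sigma)$ uniformly in $a$. Since $\|FX\|\le2\eps$, \eqref{eq:threshold} yields $\|\Sigma-tI-FX\|=o(\eps)$.

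\emph{Concentration.} Consider the matrices $g_ig_i^\top\mathbf 1\{Z_i>\sigma,\ |g_i|^2\le2r\}$. The second condition changes their mean by less than any power of $N$. The matrix Bernstein inequality applies with $L=2r$ and $V=4kr$. So w.h.p.\ their average is within
\[
C\sqrt{kr\log N}/N=Ct\sqrt{r\log N/k}=o(\eps)
\]
of $\Sigma$. Thus $QK^\top KQ=N^{-1}\sum_{i\in D}g_ig_i^\top\succeq(t-o(\eps))I+FX$. Conjugating by $Q^{-1}$ changes the right side by $O(t\sqrt{r/N})=o(\eps)$.
\end{proof}

\subsection{The rest of the spectrum}
Put $n=N-r$ and $A=zI-\Lambda_2\succeq2\eps I$.

\begin{lemma}\label{lem:bulk}
Let $O$ be a uniformly random $k\times n$ matrix with orthonormal rows, and let $\mathcal R\subset\mathbb R^k$ be a fixed subspace of dimension $r$. W.h.p.\ every $y$ with $Oy\in\mathcal R$ satisfies
\[
y^\top Ay\ge(1-C\sqrt\eps)|Oy|^2+(t-o(\eps))|y|^2 .
\]
\end{lemma}
\begin{proof}
By invariance, let $\mathcal R$ be spanned by the first $r$ coordinate vectors. Take independent Gaussian matrices $Y_1$ and $Y_2$ of sizes $r\times n$ and $(k-r)\times n$. Let $\Pi$ be the projector onto $\ker Y_2$. We can realize $O$ by stacking $(Y_1\Pi Y_1^\top)^{-1/2}Y_1\Pi$ on top of $(Y_2Y_2^\top)^{-1/2}Y_2$. Then $Oy\in\mathcal R$ means $y\in\ker Y_2$.

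The rank of $\Pi$ is $N-k$. So w.h.p., for all $y\in\ker Y_2$,
\begin{equation}\label{eq:Y1}
|Y_1y|^2\ge(\sqrt{N-k}-2\sqrt r)^2|Oy|^2\ge N(1-\sqrt\eps)|Oy|^2 .
\end{equation}

Let $H=(A-\eps I)^{-1}$. We have $\|H\|\le1/\eps$, and \eqref{eq:bulk} bounds $\tr H$ and $\|H\|_F^2$. Apply \eqref{eq:LM} with $s=3r$ on a $\frac14$-net of the unit sphere of $\mathbb R^r$ with at most $9^r$ points. W.h.p.
\[
\|Y_1HY_1^\top-(\tr H)I\|\le C(\sqrt r\,\|H\|_F+r\|H\|)\le CN\sqrt\eps .
\]
Hence $\|Y_1HY_1^\top\|\le N'$ for some $N'=N(1+C\sqrt\eps)$. Equivalently,
\[
B:=A-Y_1^\top Y_1/N'\succeq\eps I .
\]
The matrix $B^{-1}-A^{-1}$ has rank at most $r$ and norm at most $1/\eps$, so $\tr B^{-1}\le\tr H+r/\eps\le N(1+C\sqrt\eps)$. Since $B$ is independent of $Y_2$, \eqref{eq:gordon} gives, w.h.p.\ for all $y\in\ker Y_2$,
\[
y^\top By\ge\Big(t-C\Big(t\sqrt\eps+\frac rN+\frac{t\log N}{\sqrt k}\Big)\Big)|y|^2=(t-o(\eps))|y|^2 .
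\]
Add $|Y_1y|^2/N'$ to both sides and use \eqref{eq:Y1}.
\end{proof}

\subsection{End of the proof}
Condition also on $U_1$, which fixes $D$ and $K$. Almost surely $\|K\|<1$. The rows of $U_2$ in $D$ have Gram matrix $I-KK^\top$, and their joint law is invariant under rotations of $\mathbb R^n$. So they form the matrix $(I-KK^\top)^{1/2}O$, with $O$ as in Lemma~\ref{lem:bulk}.

A vector $v=U_1y_1+U_2y_2$ vanishes on $D$ exactly when $Oy_2=-(I-KK^\top)^{-1/2}Ky_1$. In that case $Oy_2$ lies in a fixed subspace of dimension $r$, and $|Oy_2|\ge|Ky_1|$. By Lemmas~\ref{lem:rows} and~\ref{lem:bulk}, w.h.p.\ all such $v$ satisfy
\begin{align*}
v^\top(zI-W)v&\ge y_1^\top\big(zI-\Lambda_1+(1-C\sqrt\eps)K^\top K\big)y_1+(t-o(\eps))|y_2|^2\\
&\ge(t-o(\eps))|v|^2 .
\end{align*}
Here we used $zI-\Lambda_1+FX\succeq0$ and $t\sqrt\eps\ll\eps$. Therefore $\lmax(W^D)\le2-t-\eps+o(\eps)$. For $\nu=2$ the rule is unchanged under $W\mapsto-W$, so the same bound holds for $\lmax(-W^D)$. \qed

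\section{Proof of Proposition~\ref{prop:lower}: no dead set does better}\label{app:lower}
\subsection{A resolvent estimate for all submatrices}
The first lemma is a Gaussian edge case of the optimal local law of \cite{BMP}. We prove the form we need by the same method of high moments.

\begin{lemma}\label{lem:resolvent}
Let $W$ be a GOE matrix of size $n$. Let $n^{-2/3}\le y\le1$, $\zeta=2+iy$ and $m=n^{-1}\tr(\zeta I-W)^{-1}$. For an absolute constant $C$,
\[
\Prob(|m-1|>C\sqrt y)\le\exp(-n^2y^3).
\]
\end{lemma}
\begin{proof}
Put $R=(\zeta I-W)^{-1}$, $P=m^2-\zeta m+1$ and $J=|2m-\zeta|$. Then
\[
J^2=|\zeta^2-4+4P|\le5y+4|P|,
\]
and $|\operatorname{Im}m|\le J$ because $\operatorname{Im}m<0$. Consequently $n^{-1}\tr|R|^2=|\operatorname{Im}m|/y\le J/y$ and $n^{-1}\tr|R|^3\le J/y^2$.

We have $\zeta m-1=n^{-1}\tr(WR)$. For a polynomial $f(m,\bar m)$, Gaussian integration by parts gives
\[
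\E[Pf]=-\frac1{n^2}\E[f\tr R^2]-\frac2{n^3}\E\big[\partial_mf\,\tr R^3+\partial_{\bar m}f\,\tr(R\bar R^2)\big].
\]
Take $f=P^{q-1}\bar P^q$ with $q=\lceil n^2y^3\rceil$. Then
\[
\E|P|^{2q}\le\frac1{ny}\E\big[J|P|^{2q-1}\big]+\frac{4q}{n^2y^2}\E\big[J^2|P|^{2q-2}\big].
\]
Write $(\E|P|^{2q})^{1/(2q)}=Ly$. H\"older's inequality, with $1/(ny)\le\sqrt y$ and $q\le2n^2y^3$, gives
\[
L^2\le L\sqrt{5+4L}+8(5+4L).
\]
So $L$ is bounded by an absolute constant. By Markov's inequality, $|P|\le eLy$ with probability at least $1-e^{-2q}$. On this event $2|m-1|\le J+y\le C\sqrt y$.
\end{proof}

Put $e_j=2\sqrt{1-j/N}$. If $|S|=j<k$, then $2W^S/e_j$ is a GOE matrix of size $N-j$. Apply Lemma~\ref{lem:resolvent} with $y=2\eta/e_j$ and use $t\le\sqrt\eta$. With probability at least $1-2N^{-3k}$,
\begin{equation}\label{eq:good}
\Big|\frac1N\tr\big((e_j+i\eta)I\mp W^S\big)^{-1}-1\Big|\le C\sqrt\eta\qquad\text{for both signs.}
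\end{equation}
There are at most $N^k$ such sets, so w.h.p.\ \eqref{eq:good} holds for all of them.

\subsection{One deletion}
\begin{lemma}\label{lem:step}
Let $\Lambda=\operatorname{diag}(\mu_1\ge\dots\ge\mu_n)$ and $g\in\mathbb R^n$. Let $\mu_1'\ge\dots\ge\mu_{n-1}'$ be the eigenvalues of the compression of $\Lambda$ to $g^\perp$. Suppose that $\mu_p>E$ and $x_1\ge\dots\ge x_p\ge0$. Let $\phi_b\ge0$ vanish when $\mu_b>E$ and satisfy $(E-\mu_b)\phi_b\le1$. Put $S_1=\sum\phi_bg_b^2$ and $S_2=\sum\phi_b^2g_b^2$, and assume $S_1>0$. Then
\begin{align}
\sum_{a\le p}x_a(\mu_a-\mu_a')&\le\sum_{a\le p}x_ag_a^2\Big(\frac1{S_1}+(\mu_a-E)\frac{S_2}{S_1^2}\Big),\label{eq:fine}\\
\sum_{a\le p}x_a(\mu_a-\mu_a')&\le(\mu_1-\mu_n)\sum_{a\le p}x_a\frac{g_a^2}{|g|^2}.\label{eq:crude}
\end{align}
\end{lemma}
\begin{proof}
The hypotheses persist when $p$ decreases. By summation by parts, it is enough to take all $x_a=1$.

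Let $w=(g_1,\dots,g_p)$ and $f=(\phi_bg_b/S_1)_b$. The first $p$ coordinates of $f$ vanish. The map $Ty=y-(w^\top y)f$ sends $\mathbb R^p$ into $g^\perp$. With $A=\operatorname{diag}(\mu_a-E)_{a\le p}\succ0$ we have
\[
T^\top T=I+\frac{S_2}{S_1^2}ww^\top,\qquad T^\top(\Lambda-EI)T\succeq A-\frac{ww^\top}{S_1}.
\]
By Ky Fan's maximum principle,
\[
\sum_{a\le p}(\mu_a'-E)\ge\tr\big[(T^\top T)^{-1}(A-ww^\top/S_1)\big].
\]
Since $I-(S_2/S_1^2)ww^\top\preceq(T^\top T)^{-1}\preceq I$, this gives \eqref{eq:fine}.

For \eqref{eq:crude}, intersect $g^\perp$ with the span of $\mathbb R^p$ and $g-w$. The trace of $\Lambda$ on this $p$-dimensional space is
\[
\sum_{a\le p}\mu_a-\sum_{a\le p}(\mu_a-\bar\mu)\frac{g_a^2}{|g|^2},
\]
where $\bar\mu\ge\mu_n$ is the Rayleigh quotient of $g-w$. Apply Ky Fan's principle again.
\end{proof}

\subsection{All deletions}
We take $\nu=1$ first. Fix $D$, delete its elements in increasing order, and let $W_j$ be the matrix after $j$ deletions. Let $\mathcal F_j$ be generated by the spectra of $W_0,\dots,W_j$. A rotation of the $n=N-j$ remaining coordinates preserves these spectra and the law of $W$. So, given $\mathcal F_j$, the spectrum of $W_{j+1}$ is distributed as $\mu'$ in Lemma~\ref{lem:step}, where $\mu$ is the spectrum of $W_j$ and $g$ is a fresh Gaussian vector.

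Define levels, weights and the excess by
\[
E_j=2-(1+\beta)\eps-\frac jN,\qquad x_a=\frac{(\lambda_a-E_0)_+}{\|(W-E_0I)_+\|_F},\qquad \Psi_j=\sum_ax_a\big(\lambda_a(W_j)-E_j\big)_+ .
\]
The weights depend only on the spectrum of $W$. Let $r$ be the number of nonzero weights. Under \eqref{eq:rigid}, estimate \eqref{eq:edge} gives
\[
r\asymp N\eps^{3/2},\qquad\|x\|_2=1,\qquad\|x\|_\infty\le Cr^{-1/2},\qquad\Psi_0=(2+o(1))(1+\beta)^{7/4}t\theta .
\]
Our aim is $\Psi_k>0$, which implies $\lmax(W^D)>E_k$. Let $\mathcal G_j\in\mathcal F_j$ be the event that $W$ satisfies \eqref{eq:rigid} and $W_j$ satisfies \eqref{eq:good}. In Steps 1--3 we condition on $\mathcal F_j$ and work on $\mathcal G_j$. All estimates are uniform in $j$ and $D$.

\emph{Step 1: the sums $S_1$ and $S_2$.} By \eqref{eq:scales}, $0\le e_j-E_j\le\eta$. So the numbers
\[
\phi_b=\frac{e_j-\mu_b}{(e_j-\mu_b)^2+\eta^2}\,\mathbf 1\{\mu_b\le E_j\}
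\]
are admissible in Lemma~\ref{lem:step} with $E=E_j$, and $\phi_b\le1/\eta$. The imaginary part of \eqref{eq:good} gives
\[
\sum_b\phi_b^2\le\sum_b\frac1{(e_j-\mu_b)^2+\eta^2}\le\frac{CN}{\sqrt\eta}.
\]
The terms removed by the indicator have numerators at most $\eta$, so they add up to at most $CN\sqrt\eta$. The real part of \eqref{eq:good} then gives $\sum\phi_b\ge N(1-C\sqrt\eta)$. By \eqref{eq:LM} with $s=N\eta^{3/2}$, outside an event $\mathcal B$ of probability at most $2e^{-s}$,
\begin{equation}\label{eq:S}
S_1\ge N(1-C\sqrt\eta),\qquad S_2\le CN/\sqrt\eta .
\end{equation}

\emph{Step 2: the change of the excess.} Let $p$ be the number of indices $a\le r$ with $\mu_a>E_j$. Then $\Psi_j=\sum_{a\le p}x_a(\mu_a-E_j)$ and $\Psi_{j+1}\ge\sum_{a\le p}x_a(\mu_a'-E_j+1/N)$. Hence
\begin{equation}\label{eq:drop}
N(\Psi_j-\Psi_{j+1})\le N\sum_{a\le p}x_a(\mu_a-\mu_a')-\sum_{a\le p}x_a .
\end{equation}
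Outside $\mathcal B$, by \eqref{eq:fine} and \eqref{eq:S}, the first term on the right is at most $\sum_{a\le p}c_ag_a^2$, where
\[
c_a=x_a\Big(1+C_1\sqrt\eta+C_1\frac{\mu_a-E_j}{\sqrt\eta}\Big)
\]
for a constant $C_1$. Interlacing gives $\mu_a-E_j\le\lambda_1-E_k\le2t\ll\sqrt\eta$, so $c_a=(1+o(1))x_a$. Define
\begin{equation}\label{eq:xi}
\xi_j=N(\Psi_j-\Psi_{j+1})-C_1\sqrt{\eta r}-C_1\Psi_j/\sqrt\eta .
\end{equation}
Since $\sum x_a\le\sqrt r$, we have $\xi_j\le\sum_{a\le p}c_a(g_a^2-1)$ outside $\mathcal B$. On $\mathcal B$, \eqref{eq:crude} and \eqref{eq:drop} still give $\xi_j\le10n\sum_ax_ag_a^2/|g|^2$.

\emph{Step 3: an exponential moment.} We have $\theta\|x\|_\infty\ll1$. By \eqref{eq:mgf}, the complement of $\mathcal B$ contributes at most $\exp((1+o(1))\theta^2)$ to $\E[e^{\theta\xi_j}\mid\mathcal F_j]$.

For $\mathcal B$, note that $ng_a^2/|g|^2$ is the conditional mean of $g_a^2$ given $g/|g|$. Jensen's inequality and \eqref{eq:mgf} give
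\[
\E\exp\Big(20\theta n\sum_ax_a\frac{g_a^2}{|g|^2}\Big)\le\E\exp\Big(20\theta\sum_ax_ag_a^2\Big)\le e^{C\theta\sqrt r}.
\]
By Cauchy--Schwarz, $\mathcal B$ contributes at most $2\exp(C\theta\sqrt r-s/2)$. This is less than $1$, because $s\gg r\gg\theta\sqrt r$. Since $\theta\to\infty$,
\begin{equation}\label{eq:onestep}
\E[e^{\theta\xi_j}\mid\mathcal F_j]\le\exp\big((1+o(1))\theta^2\big)\qquad\text{on }\mathcal G_j .
\end{equation}

\emph{Step 4: summation.} Put $\omega=1-C_1/(N\sqrt\eta)$. Then $\omega^k\to1$, because $t\ll\sqrt\eta$. Solving the recursion \eqref{eq:xi} gives
\[
\Psi_k\ge\omega^k\Psi_0-C_1t\sqrt{\eta r}-\frac{\Xi}{N},\qquad\Xi=\sum_{j<k}\omega^{k-1-j}\xi_j .
\]
By Jensen's inequality, \eqref{eq:onestep} remains true when $\xi_j$ is multiplied by a number in $[0,1]$. Successive conditioning and Markov's inequality give
\[
\Prob\Big(\bigcap_{j<k}\mathcal G_j\cap\{\Xi\ge(2+\beta)k\theta\}\Big)\le\exp\big(-(1+\beta-o(1))k\theta^2\big).
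\]
There are at most $\exp(k\theta^2+k)$ sets $D$, and w.h.p.\ the events $\mathcal G_j$ hold for all of them. Also $t\sqrt{\eta r}\ll\eps\sqrt r\asymp t\theta$. So w.h.p., for every $D$,
\[
\Psi_k\ge\big(2(1+\beta)^{7/4}-2-\beta-o(1)\big)t\theta>0 .
\]
Thus $\lmax(W^D)>2-t-(1+\beta)\eps$. Since $2\sqrt{1-t}\le2-t$, this proves the case $\nu=1$.

\emph{Two edges.} For $\nu=2$, take the weights $(\lambda_a(\pm W)-E_0)_+$ and normalize both families together, so that their squares sum to one. Let $\Psi_j$ be the sum of the excesses of $W_j$ and $-W_j$. The factor $1/\nu$ in \eqref{eq:edge} gives the same value of $\Psi_0$ as before. Apply Steps 1 and 2 to both signs with the same vector $g$, and let $\mathcal B$ be the union of the two exceptional events. The two sums $\sum c_a(g_a^2-1)$ involve disjoint coordinates of $g$. Together they form one such sum with $\sum c_a^2\le1+o(1)$, so Steps 3 and 4 apply unchanged. Now $\Psi_k>0$ implies $\|W^D\|>E_k$. \qed

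\section{Proofs of Propositions~\ref{prop:summary} and~\ref{prop:many}: consequences}\label{app:rest}
\emph{Proposition~\ref{prop:summary}.} The first part is the combination of Propositions~\ref{prop:rule} and~\ref{prop:lower}. By Example~\ref{ex:relu}, the number in the second part is the least $k$ with $\min_{|D|=k}\lmax(W^D)<2-h$. This minimum is nonincreasing in $k$, by interlacing.

Fix $\beta\in(0,1)$ and take $k_\pm=\lfloor N(h-(1\pm\beta)\eps_1(h))\rfloor$. These values satisfy \eqref{eq:range} with $\delta/2$ in place of $\delta$, and $\eps_1(k_\pm/N)/\eps_1(h)\to1$. By the first part, w.h.p.\ the minimum at $k_\pm$ equals $2-h+(\pm\beta+o(1))\eps_1(h)$. So the least $k$ lies in $(k_+,k_-]$, and $\beta$ is arbitrary. \qed

\medskip
\emph{Proposition~\ref{prop:many}.} By \cite[Theorem 1]{LR}, a GOE matrix of size $n$ satisfies
\[
\Prob(\lmax\le2(1-s))\le Ce^{-n^2s^3/C}\qquad\text{for }0<s\le1 .
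\]
Take $n=N-k$, let $s$ be a large constant times $\eta$, and sum over at most $N^k$ sets. Together with $\Gamma_2\le\Gamma_1$, this gives the first bound. For $k\ge N^{4/5+\delta}$ we have $Nt^5\gg1$, so $\eta\ll\eps$ by Appendix~\ref{app:tools}.

For the second part we may assume $\delta<1/10$. Let $k'=\lfloor N^{4/5-\delta}\rfloor$ and delete the first $k-k'$ neurons. What remains is $\sqrt{N'/N}$ times a GOE matrix of size $N'=N-k+k'\ge N/2$. Delete $k'$ more neurons by the edge rule for that matrix. Since $\sqrt{N'/N}\sqrt{1-k'/N'}=\sqrt{1-t}$, Proposition~\ref{prop:rule} gives w.h.p.\ a gain of at least
\[
(1-o(1))\sqrt{N'/N}\;\eps_\nu\ \ge\ N^{-2/5-\delta},
\]
where $\eps_\nu\asymp N^{-2/5-4\delta/7}\log^{2/7}N$ is \eqref{eq:eps} evaluated at $k'$ and $N'$. \qed

\end{document}
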